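\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{bm,amsmath,amssymb,amsthm}
\parskip=\smallskipamount

\newcommand{\w}{{\bm w}}
\newcommand{\x}{{\bm x}}
\newcommand{\e}{{\bm e}}
\newcommand{\1}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Diag}{\operatorname{Diag}}
\renewcommand{\epsilon}{\varepsilon}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{A Dimension-Free Converse for Step--Asynchronous\\ Successive Overrelaxation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Step-asynchronous successive overrelaxation synchronizes after each sweep, but
inside a sweep the update order is arbitrary and any read may return an old
value. Vigna proved its convergence on M-matrices using a \emph{suitable}
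vector. We show that, up to an absolute constant, such a vector is necessary.
Let $A$ be any real matrix with zero diagonal, and let $0<\omega<2$. If the
method applied to $(I-A)\x=\bm b$ converges for every schedule and every
starting vector, then $\rho(|A|)<2.321\,(2-\omega)/\omega$, whatever the
dimension. No constant smaller than $2$ works, and $2$ is the right constant for
symmetric matrices. In particular, there is no M-matrix with Jacobi spectral
radius at least $0.995$ on which some $\omega\geq7/5$ is safe for all schedules.
With the constant $1+\sqrt2$ the result is constructive: using polynomially many
arithmetic operations we find either the suitable vector or a nonconvergent
schedule of period two. The proof builds a random pair of sweeps whose
associated matrix has, on average, exactly the characteristic polynomial of
$(\sqrt2-1)|A|$.
\end{abstract}

\section{Introduction}

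We want to understand \emph{which matrices can tolerate} the step-asynchronous
version of successive overrelaxation (SOR) studied by Vigna~\cite{Vig14}. In
this model, meant for shared-memory machines, each variable is updated once per
sweep and memory is synchronized between sweeps. Within a sweep, nothing is
assumed except that a value cannot be read before it exists.

The iterates do not change if an equation is divided by its diagonal
coefficient, so we write the problem as $(I-A)\x=\bm b$, where the Jacobi matrix
$A$ is real and has zero diagonal. We denote by $|A|$ the matrix of absolute
values, and for a relaxation parameter $\omega$ we let
\[
\kappa=\frac{2-\omega}{\omega}.
\]
Following~\cite{Vig14}, a vector $\w>0$ is \emph{$\sigma$-suitable} for $|A|$ if
$|A|\w\leq\sigma\w$. If there is such a vector with $\sigma<\min\{1,\kappa\}$,
every sweep contracts the error in a weighted supremum norm.\footnote{This is
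Theorem~1 of~\cite{Vig14} in our normalization. It is stated there for
$A\geq0$, but the proof only needs the triangle inequality to cover real
matrices.} Thus, for $1\leq\omega<2$ the condition $\rho(|A|)<\kappa$ is
sufficient for convergence.

The same condition, however, is already sufficient with no synchronization at
all, by the classical theorem of Chazan and Miranker~\cite{CM69}. Our question is
whether synchronizing buys anything substantial. \emph{Can the step-asynchronous
method converge for all schedules on a matrix that is very far from having a
suitable vector?} There is a lot of room for this to happen. Both the Jacobi and
the Gauss--Seidel method can converge when $\rho(|A|)$ is huge, and sequential
SOR accepts every $\omega\in(0,2)$ on a positive definite system.

For fully asynchronous iterations with $\omega=1$, Chazan and Miranker proved
that $\rho(|A|)<1$ is also necessary; see~\cite{BT89} for an exposition
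and~\cite{SBKK98} for a strengthening. The mechanism is that an update can be
offered two versions of \emph{every} variable, and an adversary picks one
according to the sign of the coefficient. In our model this is impossible.
The update of $x_i$ has a choice about $x_j$ only if $x_j$ comes first, so in
each sweep the choices lie on an acyclic graph, and all other reads are forced.
Indeed, we will see that the condition $\rho(|A|)<1$ is not necessary.

Other related results go in different directions. On positive definite systems,
Avron, Druinsky and Gupta~\cite{ADG15} and recently Carson and Ma~\cite{CM26}
obtain convergence in expectation under bounded delays, but the variable to be
updated is chosen at random. Greif and Kurokawa~\cite{GK11} show that there
\emph{exist} PageRank problems on which sequential SOR fails outside a narrow
range of $\omega$, which says nothing about a given matrix. General results
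comparing robust nonsingularity with a spectral radius of absolute values lose a
factor proportional to the dimension, and Rump~\cite{Rum99} shows that in that
setting the loss is unavoidable. We know of no earlier dimension-free necessary
condition on $\rho(|A|)$ for the step-asynchronous model.

In this paper we show that synchronizing buys just a constant factor. For every
real $A$ with zero diagonal and every $0<\omega<2$, convergence under all
schedules implies
\[
\rho(|A|)<\gamma\kappa,\qquad\text{where }\gamma=\sqrt[3]{25/2}<2.321.
\]
We first prove this with the constant $1+\sqrt2$ (Theorem~\ref{teo:main}), for
which the proof is an algorithm, and then with $\gamma$
(Theorem~\ref{teo:better}). For symmetric matrices the constant becomes $2$
(Theorem~\ref{teo:sym}), and this is optimal. We do not determine the best
constant for general matrices, which thus lies between $2$ and $\gamma$. We also
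show that for $\omega=1$ no constant works if the update order is the same in all
sweeps, or if each update reads a consistent snapshot of the memory.

The main tool is an exact formula for an expected characteristic polynomial
(Theorem~\ref{teo:identity}). Averaging characteristic polynomials over random
signs goes back to Godsil and Gutman~\cite{GG81}, and fixing the random choices
one at a time is familiar from the work of Marcus, Spielman and
Srivastava~\cite{MSS15}. Our matrices are not symmetric, and we make no use of
real-rootedness.

We remark that all our statements concern the worst schedule. They limit what
can be guaranteed in the model, and do not predict that a particular machine
will fail to converge.

\section{Step-asynchronous SOR and two-step matrices}

Let $A$ be a real $n\times n$ matrix with zero diagonal. A \emph{sweep} is given
by a linear order on the indices and, for each $i$, by a set $N_i$ of indices
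preceding $i$.\footnote{Simultaneous updates are allowed in~\cite{Vig14}. Since
reading an old value is always permitted, ties can be broken arbitrarily without
changing the model.} It performs the update
\[
x_i^{(t+1)}=(1-\omega)x_i^{(t)}+\omega\Bigl(b_i+\sum_{j\in N_i}a_{ij}x_j^{(t+1)}
+\sum_{j\notin N_i}a_{ij}x_j^{(t)}\Bigr).
\]
Let $L$ be the matrix with $L_{ij}=a_{ij}$ if $j\in N_i$, and $L_{ij}=0$
otherwise. The sweep multiplies the error by
\[
T=I-M^{-1}Q,\qquad\text{where }M=\frac1\omega I-L\text{ and }Q=I-A.
\]
Since $L$ is strictly triangular up to a permutation, $\det M=\omega^{-n}$. A
\emph{schedule} is a sequence of sweeps. The \emph{Jacobi schedule} always uses
$L=0$.

\begin{definition}
The matrix $A$ is \emph{$\omega$-stable} if for every schedule the products
$T^{(t)}\cdots T^{(1)}T^{(0)}$ tend to zero.
\end{definition}

In other words, $Q$ is nonsingular and the iteration converges to the solution
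for every schedule and every starting vector. On the Jacobi schedule the
eigenvalues of $T$ have mean $1-\omega$, so stability requires $0<\omega<2$. We
assume this from now on; in particular, $\kappa>0$.

\begin{definition}
A \emph{two-step matrix} of $A$ is a matrix $S=L_0+L_1-A$, where $L_0$ and $L_1$
are the matrices of two sweeps.
\end{definition}

Equivalently, $S_{ij}=(m_{ij}-1)a_{ij}$, where $m_{ij}\in\{0,1,2\}$ and there are
two linear orders such that, for all $i$ and $j$, the index $j$ precedes $i$ in
at least $m_{ij}$ of them.

We write $A[U]$ for the principal submatrix on a set of indices $U$. The next
proposition, based on the usual formula for the composition of two splittings
(see, e.g.,~\cite{BS97}), is our only source of nonconvergence.

\begin{proposition}
\label{prop:twostep}
Let $S$ be a two-step matrix of $A[U]$ with $\det(\kappa I-S)\leq0$. Then there
is a schedule for $A$ of period (at most) two along which some initial error does
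not tend to zero. In particular, $A$ is not $\omega$-stable.
\end{proposition}
\begin{proof}
A real matrix $X$ with $\det(I-X)\leq0$ has a real eigenvalue $\lambda\geq1$. If
$\det Q\leq0$ the Jacobi schedule will do, as in that case $I-T=\omega Q$. Assume
thus $\det Q>0$.

We extend the two sweeps defining $S$ to all indices. The indices outside $U$ are
placed at the beginning of the first order and, reversed, at the end of the
second one. The two orders then disagree on every pair $\{i,j\}\not\subseteq U$,
so for such pairs we can take $m_{ij}=m_{ji}=1$. The resulting two-step matrix
$S'$ of $A$ is $S$ bordered with zeros, whence
\[
\det(\kappa I-S')=\kappa^{n-|U|}\det(\kappa I-S)\leq0.
\]
For the two extended sweeps we have
\[
I-T_1T_0=M_1^{-1}(M_0+M_1-Q)M_0^{-1}Q=M_1^{-1}(\kappa I-S')M_0^{-1}Q.
\]
Thus $\det(I-T_1T_0)=\omega^{2n}\det(\kappa I-S')\det Q\leq0$, and it is
sufficient to alternate the two sweeps.
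\end{proof}

\section{Random sweeps and suitability}
\label{sec:random}

We need a two-step matrix that behaves like a constant multiple of $|A|$. The
obvious attempt is to choose a diagonal matrix of signs
$\Sigma=\Diag(\epsilon_1,\ldots,\epsilon_n)$, run the two sweeps in opposite
orders, and keep just the entries of $-\Sigma A\Sigma$ that are positive. This
gives a matrix similar to
\begin{equation}
\label{eq:cut}
\frac{|A|-\Sigma A\Sigma}2.
\end{equation}
For symmetric $A\geq0$ this is the matrix of a cut, and its expected
characteristic polynomial is a mixed determinantal polynomial
(see~\cite{LZ26}). In general, however, the attempt fails completely: if $A$ is
the adjacency matrix of a directed cycle of odd length, then~(\ref{eq:cut}) is
nilpotent for all signs. The cure is to let the two orders \emph{agree} on a
carefully chosen fraction of the indices.

We build the two orders by inserting the indices $1,2,\ldots,n$ one at a time,
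always at an end. Each index $k$ has a \emph{label}, made of a sign
$\epsilon_k=\pm1$ and of a \emph{type}. The type determines where $k$ is inserted
and four numbers $\alpha_k,\beta_k,\alpha'_k,\beta'_k$, as shown in
Table~\ref{tab:types}. We define a matrix $Z$ with zero diagonal by letting, for
$j<k$,
\begin{equation}
\label{eq:Z}
Z_{kj}=\alpha_k|a_{kj}|+\beta_k\epsilon_k\epsilon_ja_{kj},\qquad
Z_{jk}=\alpha'_k|a_{jk}|+\beta'_k\epsilon_j\epsilon_ka_{jk}.
\end{equation}
If all indices have type 1, then $Z$ is the matrix~(\ref{eq:cut}).

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|cc|cc|c}
type & first order & second order & $(\alpha,\beta)$ & $(\alpha',\beta')$ & probability\\
\hline
1 & front & back & $(\frac12,-\frac12)$ & $(\frac12,-\frac12)$ & $4q$\\
2 & back & back & $(0,1)$ & $(0,-1)$ & $q$\\
3 & back & back & $(1,0)$ & $(0,-1)$ & $(1-5q)/2$\\
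4 & front & front & $(0,-1)$ & $(1,0)$ & $(1-5q)/2$
\end{tabular}
\caption{\label{tab:types}The four ways of inserting an index. Here $0<q\leq1/5$ is a parameter.}
\end{table}

\begin{proposition}
\label{prop:legal}
For every choice of labels, $\Sigma Z\Sigma$ is a two-step matrix of $A$.
\end{proposition}
\begin{proof}
If $a_{ij}=0$ we take $m_{ij}=0$. Otherwise, if the entry $Z_{ij}$ is built from
a pair $(\alpha,\beta)$, we have $(\Sigma Z\Sigma)_{ij}=(m_{ij}-1)a_{ij}$ with
\[
m_{ij}=1+\beta+\alpha\epsilon_i\epsilon_j\sgn a_{ij}.
\]
Thus the pair $(\frac12,-\frac12)$ gives $m_{ij}\in\{0,1\}$, the pairs $(0,1)$
and $(1,0)$ give $m_{ij}\in\{0,2\}$, and the pair $(0,-1)$ gives $m_{ij}=0$.

Let $j<k$. The relative position of $j$ and $k$ is decided when $k$ is inserted.
If $k$ has type 1, each of the two precedes the other in one order, and
$m_{kj},m_{jk}\leq1$. If $k$ has type 2 or 3, then $j$ precedes $k$ in both
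orders, and $m_{jk}=0$. If $k$ has type 4, then $k$ precedes $j$ in both orders,
and $m_{kj}=0$.
\end{proof}

We now choose all signs and types independently, the signs uniformly and the
types with the probabilities in Table~\ref{tab:types}. From the table we read
\begin{equation}
\label{eq:moments}
\E\,\alpha_k=\E\,\alpha'_k=\frac{1-q}2,\qquad
\E\,\alpha_k\alpha'_k=q,\qquad
\E\,\beta_k\beta'_k=\frac{4q}4-q=0.
\end{equation}
The last equality is the purpose of type 2: it will erase every trace of the
signs of $A$. Types 3 and 4 make it possible to balance the first two.

\begin{theorem}
\label{teo:identity}
Let $A$ be a real matrix with zero diagonal, $c=\sqrt2-1$ and $q=c^2$. Then, for
all $\lambda$,
\[
\E\det(\lambda I-Z)=\det\bigl(\lambda I-c|A|\bigr).
\]
More precisely, let $Z^{(k)}$ agree with $Z$ on the leading $k\times k$ block and
with $c|A|$ elsewhere. Then, for every choice of the labels of $1,\ldots,k-1$,
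\begin{equation}
\label{eq:mart}
\E_k\det\bigl(\lambda I-Z^{(k)}\bigr)=\det\bigl(\lambda I-Z^{(k-1)}\bigr),
\end{equation}
where $\E_k$ denotes the average over the label of $k$.
\end{theorem}
\begin{proof}
Note that $q=3-2\sqrt2<1/5$ and $(1-q)/2=c$. Since $Z^{(0)}=c|A|$ and
$Z^{(n)}=Z$, it is sufficient to prove~(\ref{eq:mart}).

The matrices $Z^{(k)}$ and $Z^{(k-1)}$ differ only in the entries $(k,j)$ and
$(i,k)$ with $i,j<k$, and no other entry depends on the label of $k$. A term of
the determinant contains one entry from row $k$ and one from column $k$. Hence
$\det\bigl(\lambda I-Z^{(k)}\bigr)$ is a linear combination of the monomials
\[
1,\qquad Z_{kj},\qquad Z_{ik},\qquad Z_{kj}Z_{ik}\qquad(i,j<k),
\]
with coefficients that do not depend on the label of $k$. When we
substitute~(\ref{eq:Z}) and average, all terms containing $\epsilon_k$ exactly
once vanish. By~(\ref{eq:moments}), $\E_kZ_{kj}=c|a_{kj}|$,
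$\E_kZ_{ik}=c|a_{ik}|$ and
\[
\E_kZ_{kj}Z_{ik}=(\E\,\alpha_k\alpha'_k)\,|a_{kj}|\,|a_{ik}|
+(\E\,\beta_k\beta'_k)\,\epsilon_i\epsilon_ja_{kj}a_{ik}
=c|a_{kj}|\cdot c|a_{ik}|.
\]
So the average of each monomial is its value at $Z^{(k-1)}$.
\end{proof}

We can now prove the converse. We will use the standard fact that for $X\geq0$ we
have $\rho(X)<\sigma$ if and only if all leading principal minors of $\sigma I-X$
are positive~\cite[Chapter~6, Theorem~2.3]{BP94}.

\begin{theorem}
\label{teo:main}
Let $A$ be a real $n\times n$ matrix with zero diagonal, $0<\omega<2$ and
$\sigma=(1+\sqrt2)\kappa$. With $O(n^4)$ arithmetic operations and comparisons we
can compute either
\begin{enumerate}
\item a vector $\w>0$ such that $|A|\w<\sigma\w$; or
\item a schedule of period (at most) two along which some initial error does not
tend to zero.
\end{enumerate}
In particular, if $A$ is $\omega$-stable then $\rho(|A|)<(1+\sqrt2)\kappa$.
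\end{theorem}
\begin{proof}
We compute the leading principal minors of $\sigma I-|A|$. If they are all
positive, then $\rho(|A|)<\sigma$, and the vector
\[
\w=\Bigl(I-\frac{|A|}\sigma\Bigr)^{-1}\1=\sum_{h\geq0}\Bigl(\frac{|A|}\sigma\Bigr)^h\1,
\]
which is the one considered in~\cite{Vig14}, is positive and satisfies
$|A|\w=\sigma(\w-\1)<\sigma\w$.

Otherwise, there is a set $U=\{1,\ldots,m\}$ on which the minor is not positive.
Since $\kappa=c\sigma$, we have $\det\bigl(\kappa I-c|A[U]|\bigr)\leq0$. We apply
Theorem~\ref{teo:identity} to $A[U]$. For $k=1,\ldots,m$,
equation~(\ref{eq:mart}) shows that one of the eight labels of $k$ satisfies
\[
\det\bigl(\kappa I-Z^{(k)}\bigr)\leq\det\bigl(\kappa I-Z^{(k-1)}\bigr),
\]
and we find it by trying them all. At the end $\det(\kappa I-Z)\leq0$. By
Proposition~\ref{prop:legal}, $Z$ is similar to an explicit two-step matrix of
$A[U]$, and the proof of Proposition~\ref{prop:twostep} provides the schedule.
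Overall we have solved at most one linear system and computed $O(n)$
determinants.
\end{proof}

\section{The best constant}

The constant $1+\sqrt2\approx2.414$ can be lowered if we give up the exact
identity and insert the indices in random order. To compare the resulting
polynomial with a determinant we need a monotonicity property.

By a \emph{cycle} we mean a simple directed cycle of length at least two in the
complete directed graph on the indices. For a matrix $X$ and a cycle $C$, let
$X(C)$ be the product of the entries of $X$ along $C$. Given a weight $z_C$ for
each cycle and a set of indices $U$, let
\[
P_z(U)=\sum_{\mathcal F}\prod_{C\in\mathcal F}(-z_C),
\]
where $\mathcal F$ ranges over the families of vertex-disjoint cycles within $U$,
including the empty family. If $X$ has zero diagonal and $z_C=X(C)$, the
permutation expansion of the determinant gives $P_z(U)=\det(I-X[U])$.

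The following is a known property of independence polynomials (see Scott and
Sokal~\cite{SS05}). We include the short proof.

\begin{proposition}
\label{prop:mono}
If $0\leq y_C\leq z_C$ for all $C$ and $P_z(U)>0$ for all $U$, then $P_y(U)>0$
for all $U$.
\end{proposition}
\begin{proof}
We have $P_y(\varnothing)=1$. We show by induction on $|U|$ that for all $v\in U$
\begin{equation}
\label{eq:ratio}
\frac{P_y(U)}{P_y(U\setminus\{v\})}\geq\frac{P_z(U)}{P_z(U\setminus\{v\})}>0,
\end{equation}
which in particular gives $P_y(U)>0$. Separating the families according to the
cycle through $v$, if any, we obtain
\[
\frac{P_y(U)}{P_y(U\setminus\{v\})}
=1-\sum_{v\in C\subseteq U}y_C\frac{P_y(U\setminus C)}{P_y(U\setminus\{v\})},
\]
and analogously for $z$. Each fraction on the right is a telescoping product of
reciprocals of ratios as in~(\ref{eq:ratio}), on sets smaller than $U$. By
induction it is positive, and not larger than the corresponding fraction for $z$.
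Since $y_C\leq z_C$, the claim follows.
\end{proof}

\begin{theorem}
\label{teo:better}
Let $A$ be a real matrix with zero diagonal and $0<\omega<2$. If $A$ is
$\omega$-stable, then $\rho(|A|)<\gamma\kappa$, where $\gamma=\sqrt[3]{25/2}$.
\end{theorem}
\begin{proof}
We use the construction of Section~\ref{sec:random} with $q=1/5$, but we give each
index an independent uniform \emph{time} in $[0,1]$ and insert the indices by
increasing time. Thus, the coefficients of $Z_{ij}$ in~(\ref{eq:Z}) come from the
later of $i$ and $j$, which we call the \emph{owner} of the arc $(i,j)$.

By Proposition~\ref{prop:legal}, for every $U$ the matrix $Z[U]$ is similar to a
two-step matrix of $A[U]$, so $\det(I-Z[U]/\kappa)>0$ by
Proposition~\ref{prop:twostep}. The product $Z(C)$ depends only on the labels and
times of the indices in $C$, so disjoint cycles are independent. Letting
$z_C=\kappa^{-|C|}\,\E\,Z(C)$, we conclude that
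\[
P_z(U)=\E\det(I-Z[U]/\kappa)>0\qquad\text{for all $U$.}
\]

Let now $C$ be a cycle of length $\ell$, and fix the times. An index is a
\emph{peak} if it owns both of its arcs in $C$. If there are $p$ peaks, exactly
$\ell-2p$ indices own one arc. We expand $Z(C)$ by choosing on each arc either the
first or the second summand in~(\ref{eq:Z}). Unless we make the same choice on all
arcs, some sign appears exactly once, and the term has average zero. The term made
of second summands has average zero, too: the latest index $k$ of $C$ is a peak,
and contributes the independent factor $\E\,\beta_k\beta'_k=0$.
By~(\ref{eq:moments}), the remaining term has average
\[
\Bigl(\frac15\Bigr)^p\Bigl(\frac25\Bigr)^{\ell-2p}|A(C)|
=\Bigl(\frac25\Bigr)^\ell\Bigl(\frac54\Bigr)^p|A(C)|.
\]
Finally, we average over the times. If $\ell\geq3$ each index is a peak with
probability $1/3$, and if $\ell=2$ we always have $p=1$. In both cases
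$\E\,p\geq\ell/3$, and by Jensen's inequality
\[
\E\,Z(C)\geq\Bigl(\frac25\Bigr)^\ell\Bigl(\frac54\Bigr)^{\ell/3}|A(C)|
=\gamma^{-\ell}|A(C)|.
\]
Proposition~\ref{prop:mono} with $y_C=(\gamma\kappa)^{-|C|}|A(C)|$ shows that all
principal minors of $I-|A|/(\gamma\kappa)$ are positive, that is,
$\rho(|A|)<\gamma\kappa$.
\end{proof}

In the symmetric case the obvious attempt~(\ref{eq:cut}) does work, and we can
pair it with the classical energy argument behind the Householder--John theorem
(see~\cite{OP79}).

\begin{theorem}
\label{teo:sym}
Let $A$ be a real symmetric matrix with zero diagonal and $0<\omega<2$. If $A$ is
$\omega$-stable, then $\rho(|A|)<2\kappa$. Conversely, if $I-A$ is positive
definite and
\[
\rho(|A|)-\lambda_{\min}(A)<2\kappa,
\]
then $A$ is $\omega$-stable.
\end{theorem}
\begin{proof}
Assume $\rho(|A|)\geq2\kappa$, and let $\bm u$ be a unit eigenvector of $|A|$ for
$\rho(|A|)$. We give type 1 to all indices, so that $Z$ is the symmetric
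matrix~(\ref{eq:cut}). With uniform signs, $\E\,\bm u^TZ\bm u=\rho(|A|)/2\geq\kappa$.
Hence, for some signs $\kappa I-Z$ is not positive definite, and
$\det(\kappa I-Z[U])\leq0$ for some $U$. By Propositions~\ref{prop:legal}
and~\ref{prop:twostep}, $A$ is not $\omega$-stable.

For the converse, consider a sweep and an error $\e\neq0$, and let
$\bm d=\e-T\e=M^{-1}Q\e\neq0$. Then
\[
\e^TQ\e-(T\e)^TQ(T\e)=\bm d^T(M+M^T-Q)\bm d=\bm d^T(\kappa I+A-L-L^T)\bm d.
\]
We cannot have both $j\in N_i$ and $i\in N_j$, so $A-L-L^T$ is obtained from $A$
by zeroing some entries. Thus,
\[
\bm d^T(A-L-L^T)\bm d\geq\sum_{i,j}\min\{0,a_{ij}d_id_j\}
=\frac{\bm d^TA\bm d-|\bm d|^T|A|\,|\bm d|}2
\geq\frac{\lambda_{\min}(A)-\rho(|A|)}2\|\bm d\|_2^2,
\]
and the last quantity is larger than $-\kappa\|\bm d\|_2^2$. Every sweep is
therefore a strict contraction in the norm defined by $Q$, and there are finitely
many sweeps.
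\end{proof}

\section{Examples}

\subsection{The constant cannot be smaller than two}
\label{sec:hadamard}

Let $n=2^k\geq4$, let $H$ be the symmetric Hadamard matrix of Sylvester of order
$n$, and let
\begin{equation}
\label{eq:had}
A=\frac\theta{n-1}(H-\Diag H),\qquad\theta>0.
\end{equation}
We have $\rho(|A|)=\theta$, whereas
$\|A\|_2\leq\theta(\sqrt n+1)/(n-1)=\theta/(\sqrt n-1)$. By
Theorem~\ref{teo:sym}, if $\theta<2\kappa$ then $A$ is $\omega$-stable for all
large $n$. So, for each $\omega\in(0,2)$, the supremum of $\rho(|A|)/\kappa$ over
$\omega$-stable matrices lies in $[2,\gamma]$, and it is exactly $2$ over
symmetric ones. In particular, step-asynchronous Gauss--Seidel converges for all
schedules on some matrices with $\rho(|A|)$ arbitrarily close to $2$, but on no
matrix with $\rho(|A|)\geq2.321$.

\subsection{M-matrices}

The Jacobi matrix of a nonsingular M-matrix is nonnegative, with spectral radius
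smaller than one. In this case our results bound from above the range of safe
relaxation parameters of every single matrix.

\begin{corollary}
Let $A\geq0$ have zero diagonal and spectral radius $\rho<1$. Then $A$ is
$\omega$-stable for $0<\omega<2/(1+\rho)$, and it is not $\omega$-stable for
\[
\omega\geq\frac2{1+\rho/\gamma}.
\]
In particular, if $\rho\geq0.995$ it is not $\omega$-stable for any
$\omega\geq7/5$. If $A$ is symmetric, $\gamma$ can be replaced by $2$.
\end{corollary}
\begin{proof}
The first claim is the known sufficient condition~\cite{CM69,Vig14}. The others
follow from Theorems~\ref{teo:better} and~\ref{teo:sym}, as $\omega=2/(1+\kappa)$
and $0.995/2.321>3/7$.
\end{proof}

The symmetric bound is optimal for every $\rho\in(0,1)$. The matrix
$A=\rho(\1\1^T-I)/(n-1)$ has smallest eigenvalue $-\rho/(n-1)$, so by
Theorem~\ref{teo:sym} it is $\omega$-stable for any given
$0<\omega<2/(1+\rho/2)$ when $n$ is large. Thus, as $\rho\to1$ the largest safe
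parameter that an M-matrix can have is asymptotically between $4/3$ and $7/5$.
For comparison, on consistently ordered positive definite M-matrices the optimal
parameter of sequential SOR tends to $2$.

\subsection{Consistent reads}

Our adversary uses two liberties of the model: it chooses old values entry by
entry, and it changes the update order. Both are needed. Let $\omega=1$, and
suppose first that each $N_i$ must be an initial segment of the update order, as
happens when every update reads a snapshot of the memory. The order may still
change at every sweep.

For $n=2^k$ we then have $\|L\|_2\leq k\|A\|_2$, by the usual dyadic argument for
triangular truncation (for its role in SOR, see~\cite{OZ15}). Indeed, the binary
expansion of $|N_i|<n$ splits $N_i$ into dyadic intervals of the order, at most
one for each length $1,2,\ldots,2^{k-1}$. Fix a length, and group the rows by the
interval of that length that they use. The corresponding part of $L$ consists of
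submatrices of $A$ on disjoint rows and disjoint columns, so its norm is at most
$\|A\|_2$.

Now take the matrix~(\ref{eq:had}) with $\theta=(\sqrt n-1)/(2k+2)$, so that
$\|A\|_2\leq1/(2k+2)$. Every such sweep satisfies
\[
\|T\|_2=\bigl\|(I-L)^{-1}(A-L)\bigr\|_2\leq\frac{(k+1)\|A\|_2}{1-k\|A\|_2}
\leq\frac{k+1}{k+2}.
\]
The iteration converges for all these schedules, although $\rho(|A|)=\theta$ is of
order $\sqrt n/\log n$.

\subsection{A fixed update order}

Let again $\omega=1$, and suppose that the sets $N_i$ are unrestricted, but the
order is always $1,2,\ldots,n$. Let $H$ be a Hadamard matrix of order $m=n/2$ and
\[
A=\theta\begin{pmatrix}0&H\\H&0\end{pmatrix},\qquad\theta=\frac12m^{-3/4}.
\]
Denote by $\bm u$ and $\bm v$ the two halves of the error. The first half can only
read old values of the second one, so
\[
\bm u^{(t+1)}=\theta H\bm v^{(t)},\qquad
\bm v^{(t+1)}=\theta\bigl(H_1\bm u^{(t+1)}+H_2\bm u^{(t)}\bigr),
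\]
where $H_1$ and $H_2$ depend on $t$ and are obtained from $H$ by zeroing entries.
Since $\|H\|_2=\sqrt m$ and $\|H_1\|_2,\|H_2\|_2\leq m$, for $t\geq1$ we have
\[
\bigl\|\bm v^{(t+1)}\bigr\|_2\leq
\frac14\Bigl(\bigl\|\bm v^{(t)}\bigr\|_2+\bigl\|\bm v^{(t-1)}\bigr\|_2\Bigr).
\]
Once more the iteration always converges, while $\rho(|A|)=m^{1/4}/2$ is
unbounded.

\section{Conclusions}

We have shown that the suitable vectors used in~\cite{Vig14} are forced by the
model. For $1\leq\omega<2$ and any real Jacobi matrix, the condition
$\rho(|A|)<\kappa$ is sufficient for convergence under all schedules, and the
condition $\rho(|A|)<2.321\,\kappa$ is necessary. In this sense, synchronizing
after every sweep gains only a constant factor over not synchronizing at all. The
last two examples show that for Gauss--Seidel the gain can instead grow with the
dimension if we also fix the update order or make reads consistent.

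The best constant remains open for nonsymmetric matrices, even nonnegative ones.
We know no example that pushes it beyond $2$, and we conjecture that $2$ is the
answer.

\end{document}
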